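# Feasibility of Suboptimal Moving Horizon Estimation using a Rarely Revised Candidate Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer provides a candidate solution for suboptimal moving horizon estimation that never changes its past, but under bounded noise this candidate need not be feasible. We ask how many past states a deterministic scheme must revise per sample, on average and uniformly in the horizon, to satisfy the disturbance bounds up to a tolerance $\varepsilon$. We consider Lipschitz systems with $n$ states, a robustly exponentially stable observer, and compact sets of disturbances and initial states. In the worst case, the answer is of exact order $\varepsilon^{-n}$. For linear systems with convex disturbance sets, $O(\log^5(1/\varepsilon))$ revisions suffice and order $\log(1/\varepsilon)$ can be necessary, whereas keeping the cost nearly optimal can require order $\varepsilon^{-1/2}$. The resulting suboptimal estimators are robustly stable for every horizon and any number of solver iterations.

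## 1. INTRODUCTION

A main reason for using moving horizon estimation (MHE) is that it can exploit known bounds on the disturbances. It returns a whole trajectory that explains the recent measurements within these bounds. Robust stability is well understood when the underlying optimization problem is solved exactly (Rawlings et al., 2017; Knüfer and Müller, 2023). A solver that is stopped early, however, needs a feasible solution to fall back on. In model predictive control, one obtains it by shifting the previous solution and appending one element (Scokaert et al., 1999).

Schiller et al. (2021) found a counterpart for MHE. They take the trajectory of an auxiliary observer as a candidate solution and prove robust stability of every feasible solution that costs no more. This candidate is also updated by shifting and appending. Its feasibility is an assumption, which the authors point out to be restrictive. In fact, for bounded measurement noise it can hold for all noise realizations only if the observer predicts the noise-free output exactly (Remark 4). Later work avoids the assumption by changing the optimization problem. Schiller and Müller (2023) replace the output equation by a penalty, and Schiller et al. (2022) optimize over trajectories of the observer.

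If the constraints are kept, a new measurement may contradict the previous candidate, and some of its past states must be revised. This raises a question that, to our knowledge, has not been studied: *how much of its past does a feasible candidate solution have to rewrite?* The number of revised states measures how far we must depart from shifting and appending. It is also the number of stages whose stored values and linearizations become outdated.

Related results concern other quantities or other settings. Turnpike properties compare the size of the differences between optimal estimates for different data windows (Schiller et al., 2025). Cutting-plane arguments bound how often a single vector must be changed (Maass and Turán, 1994), but the bound grows with its dimension, which here is proportional to the horizon. Bhattacharya et al. (2023) control the $\ell_1$-movement of solutions to packing and covering constraints. Closest to our question is the traversal of unweighted layered graphs of width $K$. There, the optimal deterministic cost per layer is of order $K$, and Bai et al. (2025) achieve $O(\log^2K)$ by randomization, provided that the input is independent of the random choices.

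In this paper, we answer the question for deterministic schemes and worst-case disturbances. We assume a Lipschitz system with a robustly exponentially stable observer and compact sets of disturbances and initial states. The disturbance sets in the MHE problem exceed the true ones by a tolerance $\varepsilon$. The *rate* is the average number of revisions per sample, and the *depth* is the largest age of a revised state. For a fixed system and $\varepsilon\to0$, we obtain the following bounds.

| System class | Quantity | Achievable for every system | Necessary for some system |
|---|---|---|---|
| Lipschitz | rate | $O(\varepsilon^{-n})$ | $\Omega(\varepsilon^{-n})$ |
| Lipschitz | depth | no bound | infinite |
| linear, convex sets | rate | $O(\log^5(1/\varepsilon))$ | $\Omega(\log(1/\varepsilon))$ |
| linear, convex sets | depth | $O(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |

The upper bounds hold for all horizons, and the lower bounds for all sufficiently long ones. The main result is the polylogarithmic rate (Theorem 13). It is polynomial in $n$, and it holds although a single measurement can force order $1/\varepsilon$ revisions. It extends to nonlinear systems with Lipschitz Jacobians, at an additional tolerance that is quadratic in the observer's error bound. We also show that a cost within $\varepsilon$ per stage of the optimum can require order $\varepsilon^{-1/2}$ revisions at every step, already for a scalar linear system. In this sense, feasibility is much cheaper to maintain than optimality.

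Section 2 defines the estimator and the candidate solution. Section 3 contains the constructions and the proof of robust stability, and Section 4 gives the examples behind the lower bounds.

*Notation:* The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $e_r$ for the $r$-th unit vector. For a compact set $\mathbb S$, let $\mathbb S^\varepsilon$ be the set of points at distance at most $\varepsilon$ from $\mathbb S$.

## 2. PROBLEM SETUP

### 2.1 System description and basic definitions

We study the system
$$x(t+1)=f(x(t))+w(t),\qquad y(t)=h(x(t))+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$, $x(0)=x_0\in\mathbb X_0$, $w(t)\in\mathbb W$ and $v(t)\in\mathbb V$. The sets $\mathbb X_0$, $\mathbb W$ and $\mathbb V$ are compact, and the last two contain the origin. An output sequence is *admissible* if it can arise in this way.

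**Assumption 1.** The functions $f$ and $h$ are Lipschitz on $\mathbb R^n$ with a constant $\Lambda\ge1$.

We use the stability notion of Schiller et al. (2021), with initial conditions restricted to $\mathbb X_0$.

**Definition 2 (RGES).** An estimator with initial guess $z_0$ and estimates $\hat x(t)$ is *robustly globally exponentially stable* (RGES) on $\mathbb X_0$ if there are $C_p,C_w,C_v>0$ and $\rho\in(0,1)$ such that
$$|x(t)-\hat x(t)|\le C_p|x_0-z_0|\rho^t+\sum_{\tau=1}^t\rho^\tau\big(C_w|w(t-\tau)|+C_v|v(t-\tau)|\big)\tag{2}$$
for all $t\ge0$, all $x_0,z_0\in\mathbb X_0$, and all disturbances in $\mathbb W$ and $\mathbb V$.

**Assumption 3.** There is an observer
$$z(t+1)=f(z(t))+L(z(t),v_z(t)),\qquad v_z(t):=y(t)-h(z(t)),$$
with $z(0)=z_0$, that is RGES on $\mathbb X_0$ and satisfies $|L(z,\nu)|\le\kappa|\nu|$ for some $\kappa>0$.

By (2) and compactness, we can fix $D>0$ such that $|x(t)-z(t)|\le D$ always holds.

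**Remark 4.** Schiller et al. (2021, Assumption 8) also require $L(z(t),v_z(t))\in\mathbb W$ and $v_z(t)\in\mathbb V$. The vector $d=h(x(t))-h(z(t))$ does not depend on $v(t)$. If $v_z(t)\in\mathbb V$ holds for every $v(t)\in\mathbb V$, then $d+\mathbb V\subseteq\mathbb V$. Since $\mathbb V$ is bounded, iterating this inclusion gives $d=0$.

### 2.2 Suboptimal moving horizon estimator

We call a sequence $\chi(s),\dots,\chi(t)$ *$\varepsilon$-feasible* if each stage $i\in\mathbb I_{[s,t-1]}$ satisfies
$$\omega(i):=\chi(i+1)-f(\chi(i))\in\mathbb W^\varepsilon,\qquad \nu(i):=y(i)-h(\chi(i))\in\mathbb V^\varepsilon.\tag{3}$$
For a horizon $N\ge1$, let $N_t:=\min\{N,t\}$. A *window* at time $t$ is a sequence $\chi(t-N_t),\dots,\chi(t)$. Its cost is
$$J(\chi):=\Gamma\big(\chi(t-N_t),z(t-N_t)\big)+\sum_{i=t-N_t}^{t-1}l(\omega(i),\nu(i)).$$

**Assumption 5.** There are $\underline c,\overline c,a>0$ such that, for all arguments,
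$$\underline c|\chi-\bar x|^a\le\Gamma(\chi,\bar x)\le\overline c|\chi-\bar x|^a,$$
$$\underline c(|\omega|^a+|\nu|^a)\le l(\omega,\nu)\le\overline c(|\omega|^a+|\nu|^a).$$

**Definition 6 (Suboptimal Estimator).** Given an $\varepsilon$-feasible candidate window $\tilde\chi$ at time $t$, a *suboptimal solution* is any $\varepsilon$-feasible window $\hat\chi$ with $J(\hat\chi)\le J(\tilde\chi)$. The estimate is $\hat x(t):=\hat\chi(t)$.

### 2.3 Revised candidate solution

To treat all horizons at once, we maintain an explanation of the entire data record.

**Definition 7 (Generator).** A *generator with tolerance $\varepsilon$* is a deterministic rule that maps $z_0$ and each admissible record $y(0),\dots,y(t-1)$ to an $\varepsilon$-feasible sequence $\chi(0|t),\dots,\chi(t|t)$. Entry $i<t$ is *revised at time $t$* if $\chi(i|t)\ne\chi(i|t-1)$.

- The *rate* is the smallest $r\in[0,\infty]$ such that at most $rT$ revisions occur up to time $T$, for all $T$, all $z_0\in\mathbb X_0$ and all admissible data.
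- The *depth* is the supremum of $t-i$ over all revisions that can occur.
- The generator is *bounded* if $|\chi(i|t)-z(i)|\le D$ always holds.

**Definition 8 (Candidate Solution).** Let a generator with tolerance $\varepsilon$ be given. The candidate at time $t$ is $z(t-N_t),\dots,z(t)$ if this window is $\varepsilon$-feasible. Otherwise, it is $\chi(t-N_t|t),\dots,\chi(t|t)$.

## 3. FEASIBILITY AND ROBUST STABILITY OF SUBOPTIMAL MHE

Both of our generators use a grid that moves with the observer. Fix $\varepsilon>0$ and put $\delta:=\varepsilon/(4\Lambda)$. Let $G$ be a maximal $\delta$-separated subset of the closed ball of radius $D$ about the origin. Comparing volumes gives
$$K:=\#G\le(1+8\Lambda D/\varepsilon)^n.\tag{4}$$
Let $\Pi_t$ be the set of $(\varepsilon/2)$-feasible sequences $\pi(0),\dots,\pi(t)$ with $\pi(i)\in z(i)+G$. We call its elements *paths*.

The set $\Pi_t$ is known at time $t$, and truncating a path gives a path. Moreover, $\Pi_t$ is nonempty: rounding the true trajectory to the grid moves each state by at most $\delta$, and hence each disturbance by at most $2\Lambda\delta=\varepsilon/2$. In all choices below, ties are broken by a fixed rule.

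The first generator performs a depth-first search, as is standard in layered graph traversal (cf. Bai et al., 2025).

**Theorem 9.** Under Assumptions 1 and 3, for every $\varepsilon>0$ there is a bounded generator with tolerance $\varepsilon$ that revises each entry at most $K-1$ times. In particular, its rate is less than $(1+8\Lambda D/\varepsilon)^n$.

**Proof.** Start with any path in $\Pi_0$. At time $t$, choose a path in $\Pi_t$ that shares the longest possible initial segment with $\chi(\cdot|t-1)$.

If entry $i$ is revised, then no $\pi\in\Pi_t$ has $\pi(i)=\chi(i|t-1)$. Otherwise, following the old path up to index $i$ and $\pi$ afterwards would give a longer common segment. By truncation, no later path takes this value at index $i$ either. Each revision thus permanently removes one of $K$ values, and at least one value remains. ∎

Section 4 shows that the exponent $n$ cannot be reduced in general. A much better rate is possible if paths can be averaged.

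**Assumption 10.** The sets $\mathbb W$ and $\mathbb V$ are convex. The functions $f$ and $h$ are differentiable, and their Jacobians are Lipschitz in the operator norm with a constant $\Lambda_2\ge0$.

For linear systems, $\Lambda_2=0$. In general, if a random vector $X$ takes values in a ball of radius $D$, Taylor expansion about its mean gives
$$|\mathrm Ef(X)-f(\mathrm EX)|\le\Lambda_2D^2/2,\qquad|\mathrm Eh(X)-h(\mathrm EX)|\le\Lambda_2D^2/2.\tag{5}$$

The idea is to maintain a reference distribution on the paths. An old entry can be kept as long as it is the mean under a moderate reweighting of this distribution, because the same reweighting provides a feasible continuation. We choose the reference distribution by maximizing a potential that must drop whenever the necessary reweighting grows.

Let $\varepsilon\le D$ and $\gamma:=\delta/(nD)$. For a probability vector $q$ on $G$, define vectors in $\mathbb R^{n+1}$ by
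$$b_\xi(q):=q(\xi)\,(1,\xi/D)\quad(\xi\in G),\qquad b_r(q):=(0,\gamma e_r)\quad(r\in\mathbb I_{[1,n]}).$$
These $K':=K+n$ vectors span $\mathbb R^{n+1}$, and sums over $j$ run over all of them. The *deviation* of $u\in\mathbb R^n$ from $q$ is
$$\operatorname{dev}(u,q):=\min\Big\{|g|_\infty:\ (1,u/D)=\sum_{\xi\in G}b_\xi(q)+\sum_jg_jb_j(q)\Big\}.\tag{6}$$
This is a symmetric, regularized relative of the zonoid depth of Koshevoy and Mosler (1997).

With $\beta:=\log_2(4K')\ge3$ and $p:=1-1/\beta$, the potential is
$$\psi(q):=\min_{\det M\ne0}\Big\{\frac1p\sum_j|Mb_j(q)|^p-\ln|\det M|\Big\}-6,\tag{7}$$
where $M\in\mathbb R^{(n+1)\times(n+1)}$. Since the $b_j(q)$ span the space, the objective tends to infinity as $\|M\|\to\infty$ or $\det M\to0$. The minimum is therefore attained. As an infimum of continuous functions, $\psi$ is upper semicontinuous.

A minimizer in (7) puts the vectors into Lewis position (Lewis, 1978; see Schechtman and Zvavitch, 2001, for $p<1$). The following lemma proves the properties that we need.

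**Lemma 11.** Let $H:=6+\ln(K/\gamma^n)$ and
$$\Delta(q,q'):=\psi\Big(\frac{q+q'}2\Big)-\frac{\psi(q)+\psi(q')}2.$$
Then $-H\le\psi\le0$ and $\Delta\ge0$. Moreover, if $\operatorname{dev}(u,q)\le1$ and $\eta:=32\sqrt{2\beta(n+1)\Delta(q,q')}\le1$, then
$$\operatorname{dev}(u,q')\le\operatorname{dev}(u,q)+\eta.\tag{8}$$

**Proof.** Let $M$ be a minimizer in (7) for a probability vector $\bar q$. Write $c_j:=Mb_j(\bar q)=|c_j|\hat c_j$ with unit vectors $\hat c_j$, and put $\lambda_j:=|c_j|^p$. Differentiating the objective along $(I+sE)M$ at $s=0$, for arbitrary $E$, gives
$$\sum_j\lambda_j\hat c_j\hat c_j^\top=I.\tag{9}$$
Hence $\sum_j\lambda_j=n+1$ and $|c_j|\le\lambda_j\le1$.

*Range of $\psi$.* Choose $\xi$ with $\bar q(\xi)\ge1/K$. Hadamard's inequality for the columns $c_\xi,c_1,\dots,c_n$ gives $|\det M|\,\gamma^n/K\le1$, so $\psi(\bar q)\ge-H$.

For the upper bound, insert the identity matrix in (7). We have $\sum_j|b_j|\le\sqrt2+n\gamma<2$, so Hölder's inequality gives $\sum_j|b_j|^p\le2(K')^{1/\beta}\le4$. Since $p\ge2/3$, it follows that $\psi(\bar q)\le0$.

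*An inradius bound.* Let $|\zeta|=1$. By (9), $\sum_j\lambda_j(\zeta^\top\hat c_j)^2=1$. The indices with $\lambda_j<1/(2K')$ contribute at most $1/2$ to this sum. All other indices satisfy $|c_j|=\lambda_j^{1/p}\ge\lambda_j/2$, because $1/p-1=1/\log_2(2K')$. Therefore
$$\sum_j|\zeta^\top c_j|\ge\sum_j|c_j|(\zeta^\top\hat c_j)^2\ge\frac14.\tag{10}$$

*Concavity.* Now take $\bar q=(q+q')/2$. There are $r_j\in[-1,1]$, equal to zero for $j\notin G$, such that
$$Mb_j(q)=(1-r_j)c_j,\qquad Mb_j(q')=(1+r_j)c_j.$$
The binomial coefficients $\binom p{2i}$ are negative for $i\ge1$. Consequently,
$$\tfrac12\big((1-r)^p+(1+r)^p\big)\le1-\tfrac12p(1-p)r^2\qquad\text{for }|r|\le1.$$
Using $M$ as a trial matrix for both $q$ and $q'$, we obtain
$$\Delta(q,q')\ge\frac1{2\beta}\sum_j\lambda_jr_j^2\ge0.$$
The Cauchy–Schwarz inequality then yields
$$\sigma:=\sum_j|r_j||c_j|\le\sum_j\lambda_j|r_j|\le\sqrt{2\beta(n+1)\Delta(q,q')}=\eta/32.$$

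*Proof of (8).* Let $g$ attain $\operatorname{dev}(u,q)$. If we use the same $g$ in (6) with $q'$ in place of $q$, the left side minus the right side is a vector $R$ with
$$MR=-2\sum_{\xi\in G}(1+g_\xi)r_\xi c_\xi,\qquad\text{so}\qquad|MR|\le4\sigma.$$
By (10), the convex set $\{\sum_jg'_jMb_j(q'):|g'|_\infty\le1\}$ has support function at least $1/4-\sigma\ge1/8$ on the unit sphere. It thus contains the ball of radius $1/8$. Hence $R=\sum_jg'_jb_j(q')$ for some $g'$ with $|g'|_\infty\le32\sigma\le\eta$. The weights $g+g'$ prove (8). ∎

The deviation in (8) grows by an additive term, without a multiplicative loss. This allows us to apply the bound once on each of logarithmically many time scales. We first do so on a finite interval, using a dyadic update schedule similar to those in interior point methods (cf. Lee and Vempala, 2021).

**Lemma 12.** Suppose that Assumptions 1, 3 and 10 hold. Let $0<\varepsilon\le D$, let $k\ge2$ be an integer, and put
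$$\Delta_0:=\frac1{2048\,\beta(n+1)k^2}.$$
On the time interval $\mathbb I_{[0,2^k]}$, there is a bounded generator with tolerance $3\varepsilon/4+\Lambda_2D^2/2$ and rate at most $4k(1+H/\Delta_0)$. The same holds on every translate of this interval.

**Proof.** The argument does not depend on the starting time, so we take it to be zero.

*Reference distributions.* For a probability distribution $\mu$ on $\Pi_t$, let $\mu_i$ be the law of $\pi(i)-z(i)$. Let $\mu^t$ maximize $\sum_{i=0}^t\psi(\mu_i)$, and denote the maximum by $\Phi(t)$. A maximizer exists by upper semicontinuity.

For $s<t$, the average of $\mu^s$ and the truncation of $\mu^t$ is a distribution on $\Pi_s$. Its objective value is at most $\Phi(s)$. Also, $\sum_{i\le s}\psi(\mu_i^t)\ge\Phi(t)$ because $\psi\le0$. Together, these facts give
$$0\le2\sum_{i=0}^s\Delta(\mu^s_i,\mu^t_i)\le\Phi(s)-\Phi(t).\tag{11}$$

Define the clock
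$$U(t):=t+\frac{\Phi(0)-\Phi(t)}{2\Delta_0}.$$
Then $U(0)=0$, and for $t\ge1$ we have $U(t)-U(t-1)\ge1$ and $U(t)\le t(1+H/\Delta_0)$. The *level* $m(t)$ is the largest integer $m\ge0$ such that $(U(t-1),U(t)]$ contains a multiple of $2^m$. We set $m(0):=\infty$.

*Update rule.* At time $t$, let $m=m(t)$ and $Q:=2^{m+1}$.

- If $t<2Q$, perform a *full update*: set $\chi(i|t):=\mathrm E_{\mu^t}\pi(i)$ for all $i\le t$.
- Otherwise, perform a *partial update*. Choose an anchor $\alpha\in\mathbb I_{[t-2Q,t-Q]}$ that minimizes $\operatorname{dev}(\chi(\alpha|t-1)-z(\alpha),\mu^t_\alpha)$, and let $g$ attain this deviation. Keep all entries $i\le\alpha$. For $i>\alpha$, set
$$\chi(i|t):=\mathrm E_{\tilde\mu}\pi(i),\qquad\tilde\mu(\pi):=\big(1+g_{\pi(\alpha)-z(\alpha)}\big)\mu^t(\pi).\tag{12}$$

By the first coordinate of (6), $\tilde\mu$ has total mass one. It is nonnegative if the deviation at the anchor is at most one, which we prove next.

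*Invariant.* Put $\theta_m:=\max\{0,1-m/k\}$. We show by induction on $t$ that the anchor, if there is one, has deviation at most $\theta_{m(t)}$, and that
$$\operatorname{dev}\big(\chi(i|t)-z(i),\mu^t_i\big)\le\theta_{m(t)}\quad\text{for all entries }i\ge t-2^{m(t)+1}.\tag{13}$$
After a full update, all deviations are zero. Consider a partial update, for which $2Q\le t\le2^k$ and hence $m\le k-2$.

The interval $(U(t-1),U(t)]$ contains an odd multiple $A$ of $2^m$, and it contains neither $A-2^m$ nor $A+2^m$. Let $s<t$ be the first time with $U(s)\ge A-2^m$. Then $m(s)\ge m+1$, all times strictly between $s$ and $t$ have level less than $m$, and
$$t-s\le U(t)-U(s)<Q.$$

Consider $\mathcal I:=\mathbb I_{[t-2Q,s-Q]}$. This set consists of $Q-(t-s)+1$ possible anchors. By (13) at time $s$, each of its entries then had deviation at most $\theta_{m+1}=\theta_m-1/k$. Every time $\tau$ with $s<\tau<t$ satisfies $\tau>Q\ge2^{m(\tau)+2}$. Its update is therefore partial, with an anchor of at least $\tau-Q>s-Q$. So the entries in $\mathcal I$ have not changed since time $s$.

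By (11) and the definition of $U$,
$$\sum_{i\in\mathcal I}\Delta(\mu^s_i,\mu^t_i)\le\Delta_0\big(U(t)-U(s)-(t-s)\big)<\Delta_0\,\#\mathcal I.$$
Hence some $i\in\mathcal I$ has $\Delta(\mu_i^s,\mu_i^t)\le\Delta_0$. Lemma 11 applies with $\eta\le1/k$ and shows that this entry has deviation at most $\theta_m$ from $\mu_i^t$. The chosen anchor is at least as good, so $|g|_\infty\le\theta_m\le1$.

For $i>\alpha$, summing (12) over paths gives $|\tilde\mu_i(\xi)-\mu^t_i(\xi)|\le\theta_m\mu_i^t(\xi)$ for all $\xi\in G$. The new entry is the mean under $\tilde\mu$, so its deviation is at most $\theta_m$ as well. Since $\alpha\le t-Q$, this proves (13).

*Feasibility.* Every entry is a mean of points in $z(i)+G$, so the generator is bounded. By convexity and (5), the mean of any distribution on $\Pi_t$ is $(\varepsilon/2+\Lambda_2D^2/2)$-feasible. This covers full updates and the stages $i>\alpha$ of a partial update. The stages $i<\alpha$ are unchanged. At the anchor, (6) gives
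$$|\chi(\alpha|t)-\mathrm E_{\tilde\mu}\pi(\alpha)|\le D\gamma\sqrt n\le\delta.$$
This adds at most $\Lambda\delta=\varepsilon/4$ to the tolerance of stage $\alpha$.

*Number of revisions.* An update of level $m$ revises at most $\min\{2^{m+2},2^k\}$ entries. Among the times $1,\dots,T$, at most $U(T)/2^m$ have level $m$ or higher. The total is therefore at most
$$\sum_{m=0}^{k-2}2^{m+2}\,\frac{U(T)}{2^m}\le4k(1+H/\Delta_0)\,T.\qquad∎$$

To remove the dependence on the length of the interval, we average staggered finite-horizon solutions. This device is familiar from online convex optimization (cf. Lin et al., 2012).

**Theorem 13.** Suppose that Assumptions 1, 3 and 10 hold, and let $0<\varepsilon\le D$. There is a bounded generator with tolerance $\varepsilon+\Lambda_2D^2$, depth at most $2\lceil8D/\varepsilon\rceil$, and rate at most
$$C\,n^3\log^5(2n\Lambda D/\varepsilon),$$
where $C$ is an absolute constant. For linear systems, the tolerance is $\varepsilon$.

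**Proof.** Let $P:=\lceil8D/\varepsilon\rceil$ and $k:=\lceil\log_2(2P)\rceil$. For each $j\ge0$, run the generator of Lemma 12 on the block of nonnegative times in $\mathbb I_{[(j-1)P,(j+1)P]}$. Denote its output by $\chi^j$ and freeze it when the block ends. Set
$$\chi(i|t):=\sum_j\varphi_j(i)\chi^j(i|t),\qquad\varphi_j(i):=\max\{0,1-|i/P-j|\},$$
omitting terms of weight zero. The weights sum to one, so this generator is bounded.

Consider a stage $i<t$ with $jP\le i<(j+1)P$. Both $i$ and $i+1$ belong to blocks $j$ and $j+1$. With $\varphi=\varphi_j(i)$ and the argument $t$ suppressed,
$$\begin{aligned}\chi(i)&=\varphi\chi^j(i)+(1-\varphi)\chi^{j+1}(i),\\ \chi(i+1)&=\varphi\chi^j(i+1)+(1-\varphi)\chi^{j+1}(i+1)+\frac{\chi^{j+1}(i+1)-\chi^j(i+1)}P.\end{aligned}$$
The last term has norm at most $2D/P\le\varepsilon/4$. By convexity and (5), the averaging adds at most another $\Lambda_2D^2/2$ to the tolerance of Lemma 12. The total tolerance is thus $\varepsilon+\Lambda_2D^2$.

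An entry is revised only if some block revises it, so the depth is at most $2P$. Each time step lies in at most two blocks, so the rate is at most
$$8k\big(1+2048\,\beta(n+1)Hk^2\big).$$
Put $\ell:=\log(2n\Lambda D/\varepsilon)$. By (4) and the definitions, $k=O(\ell)$, $\beta=O(n\ell)$ and $H=O(n\ell)$, which gives the stated rate. ∎

It remains to check that these candidates preserve robust stability. The argument follows Schiller et al. (2021) and bounds the distance to the observer through the cost.

**Theorem 14.** Suppose that Assumptions 1, 3 and 5 hold, and let $N\ge1$. Take any bounded generator with tolerance $\varepsilon>0$, and use the same tolerance in Definitions 6 and 8. Then:

(i) The candidate solution is feasible at all times.

(ii) While an entry remains in the window, the candidate revises it at most two more times than the generator does.

(iii) The suboptimal estimator is RGES on $\mathbb X_0$ with the decay rate $\rho$ of the observer. Its gains may depend on $N$ and $\varepsilon$.

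**Proof.** Claim (i) holds by construction.

If the observer violates (3) at stage $j$, the generator is used at the $N$ times $j+1,\dots,j+N$. It is used at no times other than those arising in this way. An entry stays in the window for $N+1$ consecutive times, and among these, the times at which the observer is used must therefore form an interval. So the entry sees at most two switches, which proves (ii).

For (iii), let $\bar v(t)$ be the maximum of $|v_z(i)|$ over $i\in\mathbb I_{[t-N_t,t-1]}$, with $\bar v(0):=0$. If the observer is the candidate, its cost is at most $\overline cN(1+\kappa^a)\bar v(t)^a$. Otherwise $(1+\kappa)\bar v(t)>\varepsilon$, because $0\in\mathbb W$ and $0\in\mathbb V$. In this case, the cost of the candidate is at most a constant, since the generator is bounded and $\mathbb W^\varepsilon$ and $\mathbb V^\varepsilon$ are compact. In both cases,
$$J(\hat\chi)\le J(\tilde\chi)\le\underline c\,(C_1\bar v(t))^a$$
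with $C_1$ independent of $t$ and of the data.

By Assumption 5, the distance $|\hat\chi(t-N_t)-z(t-N_t)|$ and all process disturbances of $\hat\chi$ are at most $C_1\bar v(t)$ in norm. Along the window, we thus have
$$|\hat\chi(i+1)-z(i+1)|\le\Lambda|\hat\chi(i)-z(i)|+(C_1+\kappa)\bar v(t).$$
Iterating at most $N$ times gives $|\hat x(t)-z(t)|\le C_2\bar v(t)$ for a constant $C_2$.

Let $B(t)$ be the right side of (2) for the observer. For each stage $i$ of the window, both $B(i)$ and $C_v|v(i)|$ are at most $\rho^{-N}B(t)$. Since $|v_z(i)|\le\Lambda B(i)+|v(i)|$, we conclude that
$$|x(t)-\hat x(t)|\le\big(1+C_2\rho^{-N}(\Lambda+1/C_v)\big)B(t).\qquad∎$$

**Remark 15.** Theorems 9 and 13 count revisions, not arithmetic operations. Both constructions use a grid whose size is exponential in $n$, and we make no claim of real-time capability.

## 4. WORST-CASE EXAMPLES

The lower bounds below do not require the generator to be bounded. Each bound on the rate or depth is witnessed by finite data records. It therefore also applies to schemes that only maintain a window, provided that $N$ is at least the length of the record.

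We begin with the linear system
$$f(x)=h(x)=x,\qquad\mathbb W=\{0\},\qquad\mathbb V=\mathbb X_0=[-1,1]^n.\tag{14}$$
With the observer $z(t+1)=y(t)$, it satisfies Assumptions 1, 3 and 10.

**Theorem 16.** For system (14), the following statements hold.

(i) If $\varepsilon\ge0$ and the integer $k\ge1$ satisfies $nk4^k\varepsilon<1$, then every generator with tolerance $\varepsilon$ has rate at least $nk/2$. In particular, the rate is infinite for $\varepsilon=0$, and it is at least $(1/4-o(1))\,n\log_2(1/\varepsilon)$ for fixed $n$ and $\varepsilon\to0$.

(ii) If $0<\varepsilon<1/4$, then every generator with tolerance $\varepsilon$ has depth at least $1/(4\varepsilon)$. On some data, it revises at least $1/(4\varepsilon)-1$ entries in one step.

(iii) Let $n=1$, $\Gamma(\chi,\bar x)=(\chi-\bar x)^2$, $l(\omega,\nu)=\omega^2+\nu^2$ and $y(t)=(-1)^t/2$. Let $N\ge2$ be even with $64\varepsilon(N+1)^2\le1$, and let $J^*(t)$ be the least cost of a $0$-feasible window. Suppose that at each time $t>N$, an $\varepsilon$-feasible window of cost at most $J^*(t)+\varepsilon N$ is chosen. Then any two consecutive windows differ in at least $N/4$ of their common entries.

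**Proof.** For (i) and (ii), we use a bisection argument. The states consistent with the data form a box. At a time $t\ge1$, consider a coordinate $r$ in which the box has midpoint $c$ and width $b$.

Suppose that $\chi_r(0|t)\le c$; the other case is symmetric. Choose $y_r(t)=c+b/4+1$ and set all other outputs to zero. The data remain admissible, and this side of the box shrinks to its upper quarter. For all $i<t$, feasibility gives
$$\chi_r(i|t)\le c+(t-1)\varepsilon,\qquad\chi_r(i|t+1)\ge c+b/4-(t+1)\varepsilon.$$
Hence all these $t$ entries are revised if $b>8t\varepsilon$.

For (i), take $y(0)=0$ and make such cuts at $t=1,\dots,nk$, cycling through the coordinates. Each cut has $b\ge8\cdot4^{-k}>8t\varepsilon$. At least $nk(nk+1)/2$ revisions therefore occur up to time $nk+1$.

For (ii), keep $y=0$ until a single cut is made at $t=\lceil1/(4\varepsilon)\rceil-1$, where $b=2$.

For (iii), the $0$-feasible windows are constant, and the prior is $y(t-N-1)$. The optimal constant is the average of the last $N+1$ measurements, namely $c_t=y(t-1)/(N+1)$. For the chosen window, put $u_i:=\chi(t-N+i)-c_t$. Expanding the cost, dropping nonnegative terms, and using the fact that $c_t$ is this average gives
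$$J-J^*(t)\ge\sum_{i=0}^{N-1}u_i^2+2\sum_{i=0}^{N-1}\big(c_t-y(t-N+i)\big)(u_i-u_0).$$

We have $|u_{i+1}-u_i|\le\varepsilon$. The part of the last term that involves $c_t$ is thus at most $\varepsilon N/2$ in absolute value. Pairing consecutive indices gives the same bound for the part that involves $y$. Hence $\sum_{i<N}u_i^2\le2\varepsilon N$.

It follows that at most $8\varepsilon N(N+1)^2\le N/8$ of these indices have $|u_i|\ge1/(2(N+1))$. Since $|c_{t+1}-c_t|=1/(N+1)$, at least $N-1-N/4\ge N/4$ of the entries $t-N+1,\dots,t-1$ must change. ∎

Choosing the largest even $N$ allowed in (iii) gives order $\varepsilon^{-1/2}$ revisions per step. For the same system, Theorems 13 and 14 provide a feasible, stabilizing candidate with a polylogarithmic rate.

The second example embeds a layered graph of disjoint branches into the output map. A single system works for all tolerances.

**Theorem 17.** For every $n\ge1$, there is a system satisfying Assumptions 1 and 3, with affine $f$, $\mathbb W=\{0\}$ and a cube $\mathbb V$, with the following property. For every $\varepsilon\in(0,1/3)$, each generator with tolerance $\varepsilon$ has infinite depth and rate at least
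$$\tfrac12\big((3\varepsilon)^{-n}-1\big).$$

**Proof.** *The system.* Choose a sequence $m_1,m_2,\dots$ of positive integers in which each positive integer occurs infinitely often. Let
$$G_j:=\{0,1/m_j,\dots,1\}^n,\qquad K_j:=(m_j+1)^n.$$
Divide time into epochs $\mathbb I_{[t_j,t_{j+1}-1]}$, where $t_1=0$ and $t_{j+1}=2(t_j+K_j^2)$. During epoch $j$, let $\xi(t)$ run through $G_j$ cyclically.

For $t$ in epoch $j$, define on the slab $|x_1-5t|\le2$ the functions
$$\begin{aligned}h_1(x)&:=\min\{1,\operatorname{dist}(x-5te_1,G_j)\},\\ h_2(x)&:=\max\{0,\,1/m_j-|x-5te_1-\xi(t)|\}.\end{aligned}$$
Both take values in $[0,1]$ and are 1-Lipschitz on each slab. Distinct slabs have distance at least one, so both functions are 1-Lipschitz on the union. They therefore extend to 1-Lipschitz functions on $\mathbb R^n$ (McShane, 1934). Set
$$f(x)=x+5e_1,\quad h(x)=(x,h_1(x),h_2(x)),\quad\mathbb X_0=[0,1]^n,\quad\mathbb V=[-1,1]^{n+2}.$$
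Assumption 3 holds with $L$ equal to the first $n$ components of $v_z$, since then $|x(t+1)-z(t+1)|\le|v(t)|$.

*The data.* Take an epoch with $m_j=\lceil1/(3\varepsilon)\rceil-1$. Then $1/m_j>3\varepsilon$ and $K_j\ge(3\varepsilon)^{-n}$. Before this epoch, use $y(t)=(5te_1,0,0)$. During it, use $y(t)=(5te_1,-1,0)$, except at times when we *exclude* the point $\xi(t)$ by using $y(t)=(5te_1,-1,-1)$. These data are consistent with every $x_0\in G_j$ that has not been excluded.

Consider an $\varepsilon$-feasible sequence at a time $t$ with $t_j<t\le t_{j+1}$. The first output places each entry $i\in\mathbb I_{[t_j,t-1]}$ in the $i$-th slab. The output $h_1$ then forces $\chi(i|t)-5ie_1$ to lie within $\varepsilon$ of a point of $G_j$. These grid points are at most $3\varepsilon$ apart for consecutive entries, so they all equal one point $\zeta(t)$.

If $\xi(t)$ is excluded at time $t$, then $h_2(\chi(t|t+1))\le\varepsilon$. Since $1/m_j-\varepsilon>\varepsilon$, this implies $\zeta(t+1)\ne\xi(t)$.

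*The revisions.* Let $T:=t_{j+1}$. Starting at time $T-K_j^2$, consider $K_j-1$ consecutive periods of $K_j$ steps each. In each period, exclude $\xi(t)$ at the first time with $\xi(t)=\zeta(t)$, if there is one. At least one grid point survives, so the data are admissible.

The point $\zeta$ changes in every period, because otherwise $\xi(t)$ would meet it and force a change. Each change revises at least $T-K_j^2-t_j=T/2$ entries. The rate is thus at least $(K_j-1)/2$, and the depth is at least $T/2$. Since arbitrarily late epochs can be chosen, the depth is infinite. ∎

**Remark 18.** The set $\mathbb W$ can be given a nonempty interior at the price of one more state. Add $s(t+1)=s(t)+w_s(t)$ with $s(0)=0$, measure $s$ twice with noise in $[-1,1]$, and take $\mathbb W=\{(w,w_s):|w|+|w_s|\le1\}$. The readings $t+1$ and $t-1$ confine the estimate of $s(t)$ to $[t-\varepsilon,t+\varepsilon]$. Between measured entries, this gives $\omega_s\ge1-2\varepsilon$ and hence $|\omega|\le4\varepsilon$. The proofs of Theorem 16(i), (ii) and Theorem 17 use only measured entries. Their bounds therefore hold for the enlarged systems with $4\varepsilon$ in place of $\varepsilon$.

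**Remark 19.** Theorem 17 relies on the generator being deterministic. Bai et al. (2025, Theorem 2.1) give a randomized algorithm for any fixed rooted tree with at most $K$ nodes per layer, revealed layer by layer. It always moves to the newest layer and travels an expected distance $O(T\log^2K)$ up to layer $T$. Take the endpoints of $\Pi_t$ as the nodes of a layer, attach each to one predecessor, and add a common root. Then the number of revisions is at most the distance travelled. This gives $O(\log^2K)$ expected revisions per sample under Assumptions 1 and 3, provided that the data are independent of the random choices. Theorem 13 needs no such independence, which generally fails when the estimate is used for feedback.

## 5. CONCLUSIONS

Under bounded noise, a feasible candidate solution for MHE cannot in general be obtained by shifting and appending. We have bounded how much of its past must be revised instead, assuming Lipschitz dynamics, a robustly exponentially stable observer, and compact uncertainty sets. For deterministic schemes, the worst-case rate is of order $\varepsilon^{-n}$. For linear systems with convex disturbance sets, a polylogarithmic rate can be achieved together with a depth of the optimal order $1/\varepsilon$. In both cases, the suboptimal estimator remains robustly stable.

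Two questions remain open. In the linear case, our bounds leave a gap between $\log(1/\varepsilon)$ and $\log^5(1/\varepsilon)$. We also do not know whether the rate of Theorem 13 can be attained with a computational effort that is polynomial in $n$.
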